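# Exact Convergence Rates and a Step-Size Threshold for Surrogate-Enhanced Annealing Random Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— The enhanced annealing random search (EARS) algorithm of Zhang and Hu is known to converge to the maximizer of a Lipschitz function of $d$ variables. We determine its rate when the sampling distributions are spherical normal and the objective falls off at least as the $p$th power of the distance to its maximizer. Let $\gamma=d(p-1)$ for exact evaluations, and $\gamma=d(p-1)+2p$ for a noisy version of the algorithm. With sufficiently fast cooling and step sizes $a/(k+a)$, $a\gamma<2$, the mean squared distance of the sampling distribution from the maximizer is almost surely asymptotic to a random multiple of $k^{-a}$. This holds for all uniformly Lipschitz surrogates that fit the data. For $p>1$, the limiting exponent $2/\gamma$ is attained up to logarithms and no algorithm improves on it. For $a>2/\gamma$, the worst-case rate drops to the one guaranteed by uniform exploration. For $p=1$ and exact evaluations, a suitable schedule gives error $e^{-\Omega(k/\ln k)}$ with high probability.**

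## I. INTRODUCTION

Consider the problem of finding

$$x^*\in\arg\max_{x\in\mathscr X}H(x),\tag{1}$$

where $\mathscr X\subset\mathbb R^d$ is compact and $H$ is a Lipschitz function accessible only through exact or noisy evaluations. For rates we assume the growth condition $H(x^*)-H(x)\ge c\|x-x^*\|^p$ with $p\ge1$. This allows nondifferentiable objectives with local maxima arbitrarily close to $x^*$.

Model-based random search treats (1) by repeatedly adjusting a parameterized sampling distribution [5], [7]. Zhang and Hu [14] drove the adjustment with a surrogate model, and proved that the resulting EARS algorithm converges with probability one (w.p.1). They later obtained convergence and a finite-time probability bound for a related algorithm with noisy evaluations [15]. To our knowledge, the learned distribution in these algorithms has not been shown to give a better rate than the uniform exploration that accompanies it.

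Rates are known for neighboring methods under other hypotheses, including Gaussian process objectives [11] and locally strongly concave smooth objectives [4], [13]. In [4], the mean squared error is $\mathcal O(k^{-4/(d+2)})$ for $C^4$ objectives, and adapting the sampling distribution does not improve the bound. Li and Ryzhov [8] do obtain a gain from local sampling in a radial basis function method, using a neighborhood that shrinks at a prescribed speed. The optimal exponents for our problem class are familiar from methods that partition the domain or eliminate parts of it [1], [2], [9], [10], [12]. We do not claim those exponents as new. We show that EARS reaches them almost surely, although it does neither and learns its own sampling variance.

Put $\nu=d$ for exact evaluations, $\nu=d+2$ for noisy ones, and $\gamma=p\nu-d$. Uniform exploration guarantees a distance to $x^*$ of about $k^{-1/(p\nu)}$ after $k$ evaluations. Under the regularity assumptions of Section IV we prove the following.

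- EARS converges w.p.1 for every temperature sequence tending to zero. The slow-cooling condition of [14] is unnecessary (Proposition 1).
- With spherical normal distributions, fast cooling, and step sizes of order $1/k$ matched to $p$, we find the exact almost sure rate (Theorem 1). For $\gamma>0$, the distance to $x^*$ can be made $k^{-1/\gamma}$ up to logarithms. For $p=2$ and exact evaluations, this doubles the exponent.
- With the same family, $p=1$, exact evaluations, and a suitable initialization and schedule, convergence is nearly geometric with high probability (Theorem 2).
- For $p>1$, the exponent $1/\gamma$ is optimal, and the step-size threshold in Theorem 1 is sharp in the worst case over objectives and surrogates (Theorem 3).

Section II explains the difficulty and Section III specifies the algorithm. Section IV proves the upper bounds, Section V constructs the matching examples, and Section VI concludes.

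## II. BACKGROUND AND MOTIVATION

Let $f_\theta(x)\propto\exp(\theta^T\Gamma(x))$ be a natural exponential family with invertible mean map $m(\theta)=E_{f_\theta}[\Gamma(X)]$. Given a surrogate $S_k$ and a temperature $t_k>0$, EARS forms the density

$$\hat g_k(x)=\frac{e^{S_k(x)/t_k}}{\int_{\mathscr X}e^{S_k(z)/t_k}dz},\qquad x\in\mathscr X,\tag{2}$$

and updates $\eta_k=m(\theta_k)$ by

$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_kE_{\hat g_k}[\Gamma(X)].\tag{3}$$

Theorem 1 of [14] gives $\eta_k\to\Gamma(x^*)$ w.p.1 for exact evaluations. It requires, among other conditions, $(\ln k/k)^{1/d}/t_k\to0$. Its proof compares $\hat g_k$ with the Boltzmann density of $H$ using only the uniformly sampled points.

A faster rate must use the points drawn from $f_{\theta_k}$. These help only if the spread of $f_{\theta_k}$ is comparable to its distance from $x^*$, and a misleading surrogate can make the variance collapse at a wrong location. Slow variance reduction is an established practical remedy in the cross-entropy method [7].

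Our analysis rests on two properties of (3). First, moving the mean creates variance. With steps of order $1/k$, the progress forced by uniform exploration therefore restores an adequate spread at arbitrarily small scales. Second, an adequate spread at one small scale makes the surrogate accurate there, which forces an adequate spread at the next scale.

## III. ALGORITHM DESCRIPTION

The inputs are an initial parameter $\theta_1$, an exploration probability $\lambda\in(0,1)$, and deterministic sequences $\{\alpha_k\}$ and $\{t_k\}$. Iteration $k=1,2,\dots$ has three steps.

1: Draw $x_k$ from $(1-\lambda)f_{\theta_k}+\lambda U$, where $U$ is uniform on $\mathscr X$. Observe $y_k=H(x_k)+\xi_k$.

2: Build a continuous surrogate $S_k$ from the first $k$ observations.

3: Compute $\eta_{k+1}$ by (3) and set $\theta_{k+1}=m^{-1}(\eta_{k+1})$.

Let $N_k(F)$ be the number of indices $i\le k$ with $x_i\in F$. In the *exact case*, $\xi_k=0$, and $S_k$ *fits* the data if it interpolates them. This is the algorithm of [14].

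In the *noisy case*, $E[e^{u\xi_k}\mid\text{past},x_k]\le e^{u^2\sigma^2/2}$ for all real $u$. Fix $b\ge\sigma\sqrt{4d+6}$. Here $S_k$ *fits* the data if

$$\Big|\sum_{i\le k:\,x_i\in R}(S_k(x_i)-y_i)\Big|\le b\sqrt{N_k(R)\ln k}\tag{4}$$

for every closed axis-parallel box $R$ with vertices in a grid of mesh $1/k$. Residual constraints of this kind come from nonparametric regression [3].

Our rates concern the *spherical normal family* on $\mathbb R^d$, for which $\Gamma(x)=(x,\|x\|^2)$ and $f_{\theta_k}=N(\mu_k,(V_k/d)I)$ with $V_1>0$. A feasible normal draw is kept. An infeasible one is replaced by a feasible point using any fixed rule, such as projection or redrawing.

## IV. GLOBAL CONVERGENCE

Let $B(x,r)$ denote a closed ball. Rescale so that $\mathscr X$ has diameter at most one, and hence volume at most one. We use the following assumptions.

A1: $H$ is $L_1$-Lipschitz with a unique maximizer $x^*$. There is $c_0>0$ with $\mathrm{vol}(\mathscr X\cap B(x,h))\ge c_0h^d$ for $x\in\mathscr X$ and $0<h\le1$.

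A2: $\Gamma$ is bounded on $\mathscr X$ and continuous at $x^*$.

A3: $t_k\to0$.

A4: W.p.1, $S_k$ is $L_2$-Lipschitz and fits the data, for all $k$ in the exact case and for all large $k$ in the noisy case.

A5: $0\le\alpha_k<1$ and $\sum_k\alpha_k=\infty$.

A6: $H(x^*)-H(x)\ge c\|x-x^*\|^p$ on $\mathscr X$, where $c>0$ and $p\ge1$.

The volume condition holds for every convex body. It and the continuity of $\Gamma$ make explicit the regularity left tacit in [14].

A4 can be met without knowing $L_1$. Minimizing the Lipschitz constant of the fitted values is a linear program, and the values extend to $\mathscr X$ with the same constant. That constant is at most $L_1$ whenever $H$ itself fits, which is eventually true by (5) below.

In the proofs of this section, $x^*$ is the origin. Constants $C$ may change from line to line. They depend only on $d,p,\lambda,c,c_0,L_1,L_2,b$ and, once it is introduced, $\kappa$. Constants implicit in $\mathcal O(\cdot)$ may also depend on the inputs and the sample path.

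Let $q_k$ be the conditional law of $x_k$ given the past, and put $Q_k=q_1+\dots+q_k$. The first lemma compares sample counts with $Q_k$ at all relevant scales at once. This will let us use random times that are not stopping times.

*Lemma 1:* For each $k\ge2$ there is an event $\Omega_k$, of probability at least $1-k^{-2}$, on which

$$N_k(B(x,6h))\ge\tfrac12Q_k(B(x,h))-(3d+4)\ln k$$

whenever $2^{-k}\le h\le1$ and $\|x\|\le kh$.

*Proof:* For a fixed Borel set $F$, the process $\exp(Q_k(F)/2-N_k(F))$ is a supermartingale, because $1-(1-e^{-1})q\le e^{-q/2}$ for $q\in[0,1]$. Thus $N_k(F)\ge Q_k(F)/2-(3d+4)\ln k$, except with probability at most $k^{-3d-4}$.

For $i=0,\dots,k$, take a $2^{-i}$-net of $B(0,k2^{-i})$ with at most $(2k+1)^d$ points. Apply the bound to the balls $B(z,2^{1-i})$ centered at the net points. There are at most $k^{3d+2}$ such balls in total.

Given $x$ and $h$, choose $i$ with $2^{-i-1}<h\le2^{-i}$. A nearest net point $z$ satisfies $B(x,h)\subset B(z,2^{1-i})\subset B(x,6h)$. ■

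The next lemma converts local sampling effort into lasting accuracy of the surrogate.

*Lemma 2:* Under A1 and A4, there are a constant $C_1$ and an almost surely finite $m_0\ge3$ with the following property. Let $m\ge m_0$, $0<n\le m$ and $m2^{-m}\le\rho\le1$. Suppose that $Q_m(F)\ge n\rho^{-d}\mathrm{vol}(F)$ for all Borel $F\subset\mathscr X\cap B(0,2\rho)$, and that

$$\omega:=(\rho^d\ln m/n)^{1/\nu}\le\rho/C_1.$$

Then $|S_k-H|\le C_1\omega$ on $\mathscr X\cap B(0,\rho)$ for every $k\ge m$. In the exact case, any $m_0\ge3$ for which $\bigcap_{m\ge m_0}\Omega_m$ occurs will do.

*Proof:* By the Borel–Cantelli lemma, we can choose $m_0$ so that $\Omega_m$ and the conditions in A4 hold for all $m\ge m_0$. Fix $K\ge1$ with $c_0K^\nu\ge6d+10$. Take $C_1\ge K$ and put $h=K\omega\le\rho$. For $x\in\mathscr X\cap B(0,\rho)$,

$$m\ge Q_m(B(x,h))\ge c_0n\rho^{-d}h^d=c_0K^\nu h^{d-\nu}\ln m.$$

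In the noisy case this gives $h\ge m^{-1/2}$. In the exact case $h\ge\rho m^{-1/d}$ by definition. So $h\ge\rho/m$ in both cases, and Lemma 1 yields

$$N_m(B(x,6h))\ge h^{d-\nu}\ln m>0.$$

In the exact case, interpolation now gives $|S_k(x)-H(x)|\le6(L_1+L_2)h$.

In the noisy case we first show that w.p.1, for all large $k$ and all boxes in (4),

$$\Big|\sum_{i\le k:\,x_i\in R}\xi_i\Big|\le b\sqrt{N_k(R)\ln k}.\tag{5}$$

For fixed $R$, the process $\exp(u\sum_{i\le k}\xi_i1_R(x_i)-u^2\sigma^2N_k(R)/2)$ is a supermartingale. Optimizing over $u$ shows that, for each $l\in\{1,\dots,k\}$, the probability that $N_k(R)=l$ and (5) fails is at most $2k^{-2d-3}$. There are $\mathcal O(k^{2d})$ distinct sets $R\cap\mathscr X$, so the Borel–Cantelli lemma proves (5). Increase $m_0$ accordingly.

Enclose $B(x,6h)$ in a grid box of diameter at most $14\sqrt d\,h$. Average $S_k-H$ over the samples in this box, and use (4), (5) and the Lipschitz bounds. This gives

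$$|S_k(x)-H(x)|\le Ch\sqrt{\ln k/\ln m}.\tag{6}$$

This proves the claim for $k\le m^\nu$. For $k>m^\nu$, apply (6) with $(k,\lambda k,1)$ in place of $(m,n,\rho)$, which the uniform draws permit when $m_0$ is large. The error is then at most $C(\ln k/k)^{1/\nu}\le Cm^{-1/2}\le Ch$. ■

Taking $(m,n,\rho)=(k,\lambda k,1)$, we have w.p.1, for all large $k$,

$$\max_{\mathscr X}|S_k-H|\le C(\ln k/k)^{1/\nu}.\tag{7}$$

For $k\ge m_0$ and $t_k\le1$, restricting the integral in (2) to $B(0,t_k)$ gives

$$\hat g_k(x)\le c_0^{-1}e^{L_2}t_k^{-d}\,e^{(S_k(x)-S_k(0))/t_k}.\tag{8}$$

These two bounds already remove the restriction on the cooling speed.

*Proposition 1:* Under A1–A5, $\eta_k\to\Gamma(x^*)$ w.p.1 for any exponential family for which Step 3 is well defined.

*Proof:* Fix $\delta>0$. By A1 and (7), there is $g>0$ such that, for large $k$, $S_k\le S_k(0)-g$ outside $B(0,\delta)$. By (8), the $\hat g_k$-mass outside this ball tends to zero. Hence $E_{\hat g_k}[\Gamma(X)]\to\Gamma(x^*)$ by A2.

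By (3), $\eta_k$ is a convex combination of $\eta_1$ and these expectations. By A5, the weight of each fixed term tends to zero. ■

From now on, assume A1–A6 and use the spherical normal family. Define

$$D_k=E_{f_{\theta_k}}\|X-x^*\|^2=V_k+\|\mu_k-x^*\|^2,\qquad G_k=E_{\hat g_k}\|X-x^*\|^2,$$

$$\Pi_k=\prod_{j<k}(1-\alpha_j),\qquad\tau_k=\big(t_k(1+|\ln t_k|)\big)^{1/p}.$$

Then $D_{k+1}=(1-\alpha_k)D_k+\alpha_kG_k$, so

$$\frac{D_k}{\Pi_k}=D_1+\sum_{j<k}G_j\Big(\frac1{\Pi_{j+1}}-\frac1{\Pi_j}\Big).\tag{9}$$

Let $\pi_1=f_{\theta_1}$ and $\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\hat g_k$. By (3), $\pi_k$ has mean $\mu_k$ and total variance $V_k$. For $j\le k$, it is a mixture of $\pi_j,\hat g_j,\dots,\hat g_{k-1}$ in which $\pi_j$ has weight $\Pi_k/\Pi_j$. Therefore

$$D_k\ge\frac{\Pi_k}{\Pi_j}D_j,\qquad V_k\ge\frac{\Pi_k}{\Pi_j}\big(V_j+\|\mu_k-\mu_j\|^2\big).\tag{10}$$

Call a radius $r>0$ *resolved* at time $k$ if $|S_k-H|\le cr^p/4$ on $\mathscr X\cap B(0,r)$. By A6,

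$$S_k(x)\le S_k(0)-\tfrac c2\|x\|^p\quad\text{if }\|x\|\text{ is resolved}.\tag{11}$$

*Lemma 3:* If $k\ge m_0$ and $t_k\le1$, then $E_{\hat g_k}[\|X\|^21\{\|X\|\text{ is resolved}\}]\le C\tau_k^2$.

*Proof:* Points with $\|x\|^p\le2(d+2)\tau_k^p/c$ contribute at most $C\tau_k^2$. At all other points of resolved radius, (8) and (11) give $\hat g_k(x)\le Ct_k^2\le C\tau_k^2$. ■

By (7), all radii above $C(\ln k/k)^{1/(p\nu)}$ are resolved for large $k$. Thus uniform exploration alone gives

$$G_k\le C\big((\ln k/k)^{2/(p\nu)}+\tau_k^2\big).\tag{12}$$

To go further, define for $0<\rho\le\sqrt{D_1}$ the last passage time

$$T(\rho)=\max\{k:D_k\ge\rho^2\}.$$

It is finite by Proposition 1, and it tends to infinity as $\rho\to0$ because every $D_k$ is positive. If $T=T(\rho)$ and $\alpha_T\le1/4$, then $D_{T+1}<\rho^2$ and (10) imply

$$\rho^2\le D_T\le\tfrac43\rho^2,\qquad D_1\Pi_T\le\tfrac43\rho^2.\tag{13}$$

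Fix $\kappa\in(0,1/4]$. Call a level $\rho$ *good* if $V_{T(\rho)}\ge\kappa\rho^2$. For $\varepsilon\in(0,1]$, call $\rho$ *$\varepsilon$-regular* if $T=T(\rho)$ satisfies the following:

- $T\ge m_0$ and $T2^{-T}\le\rho\le1$;
- $\alpha_k\le1/4$ and $\tau_k\le\varepsilon\rho$ for all $k\ge T$;
- there is an integer $n\in[1,T]$ with $\sum_{k=T}^{T+n-1}\alpha_k\le1/2$ and $(\rho^d\ln T/n)^{1/\nu}\le(\varepsilon\rho)^p$.

Regularity will follow from the choice of schedule. The next lemma shows that goodness passes from one level to the next.

*Lemma 4:* There are constants $\varepsilon_0>0$ and $C_2$ such that the following holds if $\rho$ is good and $\varepsilon$-regular with $\varepsilon\le\varepsilon_0$. For all $k\ge T(\rho/2)$,

$$|S_k-H|\le C(\rho^d\ln T/n)^{1/\nu}\quad\text{on }\mathscr X\cap B(0,\rho),\tag{14}$$

and every radius in $[C_2\varepsilon\rho,\rho]$ is resolved. Moreover, $\rho/16$ is good.

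*Proof:* For $T<j\le T+n$ we have $\Pi_j/\Pi_T\ge1/2$. By (10) and the definition of $T$,

$$V_j\ge\kappa\rho^2/2,\qquad\rho^2/2\le D_j<\rho^2.$$

In particular, $T+n\le T(\rho/2)$. For $\|x\|\le2\rho$ we have $\|x-\mu_j\|\le3\rho$, and so

$$f_{\theta_j}(x)\ge\Big(\frac d{2\pi}\Big)^{d/2}e^{-9d/\kappa}\rho^{-d}.\tag{15}$$

Apply Lemma 2 with $m=T+n\le2T$ and with $n$ replaced by a small constant multiple of $n$. Its hypothesis on $\omega$ holds for small $\varepsilon_0$, since $\omega\le C(\varepsilon\rho)^p\le C\varepsilon\rho$. This proves (14). The right side of (14) is at most $C(\varepsilon\rho)^p$, which gives the claim about resolved radii.

Now put $j=T(\rho/2)$ and $k=T(\rho/16)$. We bound $\|\mu_k\|\le E_{\pi_k}\|X\|$ by splitting the mixture into four parts.

- The component $\pi_j$ has weight at most $D_k/D_j$. It contributes at most $D_k/\sqrt{D_j}\le2D_k/\rho$.
- In the components $\hat g_j,\dots,\hat g_{k-1}$, points with $\|x\|>\rho$ contribute at most $D_k/\rho$.
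- In those components, points with $\|x\|<C_2\varepsilon\rho$ contribute at most $C_2\varepsilon\rho$.
- The remaining points have resolved radii. By Lemma 3 and the Cauchy–Schwarz inequality, they contribute at most $C\varepsilon\rho$.

By (13), $D_k\le\rho^2/192$. Hence $\|\mu_k\|\le\rho/64+C\varepsilon\rho\le\rho/32$ for small $\varepsilon_0$, and

$$V_k=D_k-\|\mu_k\|^2\ge\tfrac34(\rho/16)^2.\qquad■$$

Iterating Lemma 4 shows that $\hat g_k$ stays much closer to $x^*$ than $f_{\theta_k}$ does.

*Lemma 5:* After decreasing $\varepsilon_0$, the following holds. Let $\rho_0$ be good, and let each $\rho_i=16^{-i}\rho_0$, $i\ge0$, be $\varepsilon_i$-regular with $\varepsilon_i\le\varepsilon_0$. Suppose all radii $r\ge\rho_0$ are resolved at all times $k\ge k_1$. Put $s_i=T(\rho_i/2)$. If $k_1\le s_i\le k<s_{i+1}$, then all radii $r\ge C_2\varepsilon_i\rho_i$ are resolved at time $k$, and

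$$D_k\ge(\rho_i/32)^2,\qquad G_k\le C\varepsilon_i^2D_k\le D_k/2.$$

*Proof:* By Lemma 4, every $\rho_l$ is good. Take $C_2\varepsilon_0\le1/16$. Then consecutive resolved intervals $[C_2\varepsilon_l\rho_l,\rho_l]$, $l\le i$, overlap, which proves the first claim.

Lemma 3 now gives $G_k\le C\varepsilon_i^2\rho_i^2<(\rho_i/32)^2$ throughout $[s_i,s_{i+1})$, for small $\varepsilon_0$. Suppose $D_k<(\rho_i/32)^2$ at some time in this interval. The recursion for $D_k$ would preserve that inequality up to time $s_{i+1}=T(\rho_i/32)$, which is impossible. The remaining bounds follow. ■

It remains to find a first good level. With steps of order $1/k$, one appears regardless of how the algorithm behaved earlier.

*Lemma 6:* Suppose $\alpha_k=\mathcal O(1/k)$ and $\tau_k^2=\mathcal O(\Pi_k)$. There is a deterministic $\kappa\in(0,1/4]$ for which, w.p.1, arbitrarily small good levels exist.

*Proof:* The product $\Pi_k$ is eventually bounded below by a negative power of $k$. By (12), there is therefore a deterministic $\beta\in(0,1)$ with $G_k=\mathcal O(\Pi_{k+1}^\beta)$. Comparing the sum in (9) with $\int_1^{1/\Pi_k}u^{-\beta}du$ gives $D_k=\mathcal O(\Pi_k^\beta)$.

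Choose $\kappa\le1/4$ with $\kappa^\beta<1/16$, and suppose that no sufficiently small level is good. For small $\rho$, put $j=T(\rho)$ and $k=T(\rho/4)$. By (13), $\|\mu_j\|^2\ge3\rho^2/4$ and $\|\mu_k\|^2\le\rho^2/12$. Thus $\|\mu_k-\mu_j\|\ge\rho/2$, and (10) yields

$$\frac{\kappa\rho^2}{16}>V_k\ge\frac{\Pi_k}{\Pi_j}\cdot\frac{\rho^2}4.$$

Hence $\Pi_{T(\rho/4)}\le\kappa\Pi_{T(\rho)}$. Iterating,

$$16^{-i}\rho^2\le D_{T(4^{-i}\rho)}=\mathcal O(\kappa^{\beta i}),$$

which contradicts the choice of $\kappa$. ■

We can now prove the main theorem. By (9), $D_k\ge D_1\Pi_k$ whatever the surrogates are. The theorem says that EARS attains this order.

*Theorem 1:* Assume A1–A6 and use the spherical normal family, in either the exact or the noisy case. Suppose that $0<\liminf k\alpha_k\le\limsup k\alpha_k<\infty$ and

$$(\ln k)^{1+p\nu}=\mathcal O\big(k\,\Pi_k^{\gamma/2}\big),\qquad\tau_k=\mathcal O\big(\sqrt{\Pi_k}/\ln k\big).\tag{16}$$

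Then, for every initial parameter, there is a random variable $Z$ such that w.p.1

$$D_k/\Pi_k\to Z\in(0,\infty),\qquad\|\eta_k-\Gamma(x^*)\|=\mathcal O(\sqrt{\Pi_k}).$$

Moreover, w.p.1, any maximizers $\hat x_k$ of $S_k$ satisfy

$$H(x^*)-H(\hat x_k)=\mathcal O\Big(\big(\Pi_k^{d/2}\ln k/k\big)^{1/\nu}\Big).$$

*Proof:* Choose $\bar a\ge1$ with $\alpha_k\le\bar a/k$. For small $\rho$, put $T=T(\rho)$ and $n=\lfloor T/(2\bar a)\rfloor$. Since $\gamma\ge0$, (13) and (16) give

$$\frac{(\rho^d\ln T/n)^{1/(p\nu)}}{\rho}=\Big(\frac{\ln T}{n\rho^\gamma}\Big)^{1/(p\nu)}=\mathcal O\Big(\frac1{\ln T}\Big),\qquad\sup_{k\ge T}\frac{\tau_k}{\rho}=\mathcal O\Big(\frac1{\ln T}\Big).$$

By (13), $\rho$ is also bounded below by a fixed negative power of $T$. Hence every sufficiently small $\rho$ is $\varepsilon$-regular with $\varepsilon=\mathcal O(1/\ln(1/\rho))$.

By Lemma 6 we can choose a good $\rho_0$ so small that Lemma 5 applies, with $k_1$ supplied by (7) and with $\varepsilon_i=\mathcal O(1/i)$. For large $i$ and $s_i\le k<s_{i+1}$, we then have $D_{k+1}\le(1-\alpha_k/2)D_k$. By (13),

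$$\sum_{k=s_i}^{s_{i+1}-1}\alpha_k\le2\ln\frac{D_{s_i}}{D_{s_{i+1}}}\le2\ln\frac{1024}3.\tag{17}$$

Since $G_k/D_k\le C\varepsilon_i^2$ on this interval and $\sum_i\varepsilon_i^2<\infty$, the series $\sum_k\alpha_kG_k/D_k$ converges. The identity

$$\frac{D_{k+1}}{\Pi_{k+1}}=\frac{D_k}{\Pi_k}\Big(1+\frac{\alpha_kG_k}{(1-\alpha_k)D_k}\Big)$$

shows that $D_k/\Pi_k$ increases to a finite positive limit. The bound on $\eta_k$ follows because $\|\eta_k-\Gamma(x^*)\|=\mathcal O(\sqrt{D_k}+D_k)$.

Finally, let $s_i\le k<s_{i+1}$ with $i$ large. By (11), a nonzero $\|\hat x_k\|$ cannot be resolved, so $\|\hat x_k\|\le\rho_i$. Thus $H(x^*)-H(\hat x_k)$ is at most twice the bound (14) at level $\rho_i$.

In that bound, $\rho_i^2=\mathcal O(D_k)=\mathcal O(\Pi_k)$. Also $s_{i-1}\le T(\rho_i)\le k$, so (17) and the lower bound on $k\alpha_k$ give $k=\mathcal O(T(\rho_i))$. Substituting proves the last claim. ■

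For $\gamma>0$, take $t_k=k^{-\zeta}$ with $\zeta>p/\gamma$. Two choices of step size are of interest.

- If $\alpha_k=a/(k+a)$ with $0<a<2/\gamma$, then $k^aD_k$ has a finite positive limit w.p.1.
- If $\Pi_k$ is eventually proportional to $((\ln k)^{1+p\nu}/k)^{2/\gamma}$, then $\|\mu_k-x^*\|$ is $\mathcal O(k^{-1/\gamma})$ and $H(x^*)-H(\hat x_k)$ is $\mathcal O(k^{-p/\gamma})$, both up to powers of $\ln k$.

These schedules use only $d$ and $p$. If $\gamma=0$, every $a>0$ is allowed, with $\zeta>a/2$.

The spherical shape is used only in (15). Theorem 1 therefore also holds for diagonal or full covariance matrices if, with a fixed positive probability, $x_k$ is drawn from the spherical normal with the same mean and total variance.

When $\gamma=0$, much larger steps are possible after a warm-up period.

*Theorem 2:* Assume A1–A6 with $p=1$ and exact evaluations. Use the spherical normal family with $\mu_1\in\mathscr X$ and $V_1=1$. There are $a>0$ and $k^*$, depending only on $d,\lambda,c,c_0,L_1,L_2$, with the following property. Let $k_0\ge k^*$. Suppose $\alpha_k=0$ for $k<k_0$, while $\alpha_k\le a/\ln k$ and $\tau_k\le a\sqrt{\Pi_k}$ for $k\ge k_0$. Then, with probability at least $1-2/k_0$,

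$$D_k\le2\exp\Big(-\frac12\sum_{j<k}\alpha_j\Big)\quad\text{for all }k.$$

In particular, $\alpha_k=a/\ln k$ gives $D_k\le2e^{-a(k-k_0)/(2\ln k)}$ for $k\ge k_0$.

*Proof:* Work on $\bigcap_{m\ge k_0}\Omega_m$, which has probability at least $1-2/k_0$, and take $m_0=k_0$ and $\kappa=1/4$. Choose $a$ small and then $k^*$ large. By (7) and (12), for $k\ge k_0$ all radii $r\ge1$ are resolved and $G_k\le1/8$.

Since $1\le D_{k_0}=D_1\le2$, we have $T(1)\ge k_0$ and $D_k\le2\Pi_k+1/8$. Hence $V_{T(1)}\ge\Pi_{T(1)}\ge1/4$, so level $1$ is good.

For $\rho\le1$, put $T=T(\rho)$ and $n=\lfloor\ln T/(2a)\rfloor$. For large $k^*$, we have $\ln T/(4a)\le n\le T$ and all $\alpha_k\le1/4$. By (13), $\rho^2\ge\frac34\Pi_T\ge(3/4)^T$. It follows that $\rho$ is $\varepsilon$-regular with $\varepsilon=\max\{(4a)^{1/d},2a\}\le\varepsilon_0$.

Lemma 5 gives $G_k\le D_k/2$ for $k\ge T(1/2)$. For $k_0\le k<T(1/2)$ we have $D_k\ge1/4$, since otherwise $D_k$ would remain below $1/4$. So $G_k\le D_k/2$ there too. Thus $D_{k+1}\le(1-\alpha_k/2)D_k$ for all $k$. ■

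## V. WORST-CASE EXAMPLES

In this section $p>1$, the domain satisfies A1 and has an interior point $z_0$, and any noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Put $L=\max\{p,2\}$. Let $\mathscr H$ be the class of $L$-Lipschitz functions satisfying A6 with $c=4^{-p}$. We use nested hidden peaks, a device familiar from bandit lower bounds [6].

Start with $H_0(x)=-\|x-z_0\|^p$ and $B_0=\mathscr X$. Suppose $H_j$ is $L$-Lipschitz and is maximized at an interior point $z_j$ of $B_j$. Suppose also that

$$H_j(z_j)-H_j(x)\ge\|x-z_j\|^p\ \text{ on }B_j,\quad\text{with equality near }z_j.\tag{18}$$

Take $r=r_j$ so small that $B(z_j,3r)\subset B_j$, equality holds on this ball, and $(3r)^p\le r/2$. Choose $z_{j+1}$ with $r\le\|z_{j+1}-z_j\|\le2r$. The ball $B_{j+1}=B(z_{j+1},(3r)^p)$ lies in the shell

$$W_j=\{x:r/2\le\|x-z_j\|\le3r\}.$$

Set $H_{j+1}=H_j$ outside $B_{j+1}$. Inside it, with $v=\|x-z_{j+1}\|$, set

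$$H_{j+1}(x)=\max\big\{H_j(x),\ H_j(z_j)+r^p-\max\{v^p,2v-r^p\}\big\}.$$

On the boundary of $B_{j+1}$, the second entry is at most $H_j(z_j)-(3r)^p\le H_j(x)$. So $H_{j+1}$ is $L$-Lipschitz. Its maximum is $H_j(z_j)+r^p$, attained at $z_{j+1}$, and it satisfies (18) because $v\le r$ on $B_{j+1}$.

The functions $H_j$ converge uniformly to an $L$-Lipschitz function $H$, maximized at the common point $x^*$ of the sets $B_j$. For $x\in B_j\setminus B_{j+1}$,

$$H(x^*)-H(x)\ge r_j^p+\|x-z_j\|^p\ge4^{-p}\|x-x^*\|^p.$$

Hence $H\in\mathscr H$, and the same argument gives $H_j\in\mathscr H$. Furthermore, $H=H_j$ outside $B_{j+1}$, and

$$|H-H_j|\le2L(3r_j)^p,\qquad\|x^*-z_j\|\ge r_j/2.\tag{19}$$

The next lemma places the new peak where a given algorithm is unlikely to notice it. Subscripts on $P$ and $E$ indicate the objective, and constants may now also depend on $\sigma$.

*Lemma 7:* Fix an algorithm, $H_j$ and $r=r_j$. Let $A$ be an event determined by the first $n$ evaluations and the algorithm's own randomness. Let $0<u<1$ satisfy $r^\gamma E_{H_j}[N_n(W_j)1_A]\le u$. Then $z_{j+1}$ can be chosen so that, however the construction continues,

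$$P_H(A)\ge P_{H_j}(A)-Cu^{1/3}.$$

*Proof:* There are at least $r^{-d(p-1)}/C$ disjoint candidates for $B_{j+1}$. One of them satisfies $E_{H_j}[N_n(B_{j+1})1_A]\le Cur^{-p(\nu-d)}$. Put $M=u^{2/3}r^{-p(\nu-d)}$. Markov's inequality gives

$$P_{H_j}\big(A,\ N_n(B_{j+1})>M\big)\le Cu^{1/3}.$$

Stop the run after $n$ evaluations, or just before its $(\lfloor M\rfloor+1)$th evaluation in $B_{j+1}$ if that comes first. The event $A\cap\{N_n(B_{j+1})\le M\}$ is determined by the stopped run.

In the exact case $M<1$, so the stopped run has the same law under $H$ and $H_j$. In the noisy case, the chain rule and (19) bound the Kullback–Leibler divergence between the two laws by $CMr^{2p}=Cu^{2/3}$. Pinsker's inequality completes the proof. ■

*Theorem 3:* In the setting of this section, the following hold in both the exact and the noisy case.

(a) For every algorithm that returns an estimate $X_k$ after $k$ evaluations, there is $H\in\mathscr H$ for which $k^{1/\gamma}\|X_k-x^*\|$ does not tend to zero in probability.

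(b) Run spherical normal EARS with $\alpha_k=a/(k+a)$, $a>2/\gamma$, and $t_k=k^{-\zeta}$, $\zeta>p/\gamma$. Under A1–A6, $D_k=\mathcal O((\ln k/k)^{2/(p\nu)})$ w.p.1. Conversely, there are $H\in\mathscr H$ and a surrogate rule satisfying A4 such that, w.p.1,

$$\|\mu_k-x^*\|\ge\tfrac14(k\ln k)^{-1/(p\nu)}\quad\text{infinitely often}.$$

*Proof:* (a) Suppose the convergence holds for every function in $\mathscr H$. Fix $u$ with $Cu^{1/3}\le1/4$ in Lemma 7. At stage $j$, put $r=(u/n)^{1/\gamma}$ and $A=\{\|X_n-z_j\|\le r/4\}$. Choose $n=n_j>n_{j-1}$ so large that $r$ is admissible and $P_{H_j}(A)\ge3/4$.

Lemma 7 applies because $N_n(W_j)\le n$. By (19), the limit function satisfies

$$P_H\big(\|X_{n_j}-x^*\|\ge\tfrac14(u/n_j)^{1/\gamma}\big)\ge\tfrac12$$

for every $j$, a contradiction.

(b) The upper bound follows from (9) and (12), since $a$ and $2\zeta/p$ both exceed $2/(p\nu)$.

For the lower bound we construct times $n_0<n_1<\cdots$ together with the functions $H_j$. At time $k$, the surrogate rule examines $H_0$ and those $H_{j+1}$ with $n_j<k$, and returns the first that fits. If none fits, it returns an $L$-Lipschitz fit chosen by a fixed rule, or zero if there is no such fit. This satisfies A4 for every $L$-Lipschitz objective, by (5) in the noisy case.

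At stage $j$, consider the version of this rule whose list ends at $H_j$. It agrees with the final rule through time $n_j$, whatever $n_j$ we choose. Run it on the objective $H_j$. Since $H_j$ eventually fits, $S_k$ eventually lies in $\{H_0,\dots,H_j\}$, and (7) then forces $S_k=H_j$. All radii are resolved from then on.

Fix $a'$ with $2/\gamma<a'<\min\{a,2\zeta/p\}$. Lemma 3 and (9) give $V_k+\|\mu_k-z_j\|^2=\mathcal O(k^{-a'})$ w.p.1. We can therefore choose $K$ so that, for every $n$, the event

$$A=\{V_k+\|\mu_k-z_j\|^2\le Kk^{-a'}\text{ for all }k\le n\}$$

has $P_{H_j}(A)\ge1-2^{-j}$.

Fix an integer $l>1/a'$. When the inequality defining $A$ holds at time $k$, Markov's inequality for the $2l$th moment of a normal vector gives

$$q_k(W_j)\le Cr^d+\min\{1,\ C_l(Kk^{-a'}r^{-2})^l\}.$$

Here we used that a normal draw at distance less than $r/2$ from $z_j$ is feasible and misses $W_j$. The inequality at time $k$ is determined before $x_k$ is drawn. Summing over $k\le n$ therefore yields

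$$r^\gamma E_{H_j}[N_n(W_j)1_A]\le Cnr^{p\nu}+C'r^{\gamma-2/a'},$$

where $C'$ does not depend on $n$ or $r$.

Take $r=(n\ln n)^{-1/(p\nu)}$. The right side tends to zero as $n\to\infty$. Also $Kn^{-a'}\le r^2/16$ for large $n$, because $a'>2/(p\nu)$. For a sufficiently large $n=n_j$, Lemma 7 provides $z_{j+1}$ with $P_H(A)\ge1-2^{1-j}$.

On $A$, (19) gives $\|\mu_{n_j}-x^*\|\ge r_j/4$. By the Borel–Cantelli lemma, this holds for all large $j$ w.p.1. ■

## VI. CONCLUSIONS

Under a growth condition of order $p>1$ and sufficiently fast cooling, spherical normal EARS with steps $a/(k+a)$ has a threshold at $a=2/\gamma$. Below it, the mean squared distance to the maximizer has exact almost sure order $k^{-a}$ for every admissible surrogate, and the exponent approaches the best possible for any algorithm. Above it, the algorithm still converges, but its worst-case exponent is only $2/(p\nu)$.

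As in [14], we count evaluations of $H$ and assume that the integrals in (3) are computed exactly. We have not settled the boundary case $a=2/\gamma$, the optimal logarithmic factors, adaptation to an unknown $p$, or the rate for diagonal covariances without spherical draws.
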